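\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem,geometry,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\mainname}{}
\newtheorem*{maininner}{\mainname}
\newenvironment{main}[1]{\renewcommand{\mainname}{Theorem #1}\begin{maininner}}{\end{maininner}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{assprime}{Assumption 3$'$}
\newtheorem{axiom}{Axiom}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\Rc}{\mathcal R}
\newcommand{\D}{\mathcal D}
\newcommand{\Crit}{\mathscr C}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Exc}{Exc}

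\title[Barrier-free balanced quasistatic evolutions]{Barrier-free balanced quasistatic evolutions with arbitrary critical sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A quasistatic evolution of critical points should not cross energy barriers, and it should dissipate energy only at its jumps. The known constructions achieve this under hypotheses on the size or the structure of the critical set. We prove that no such hypothesis is needed. The state space is any metric space. We assume only that the energy has compact sublevels and a continuous, controlled power, and that limits of almost critical points are critical, with convergence of the energies. The evolution is obtained from any transition rule that crosses no barrier and releases a fixed fraction of the available energy, or else a fixed amount. Under standard assumptions of gradient flow theory, which cover semiconvex energies, the jumps can be made to follow the gradient flow except within an arbitrarily small distance of points of arbitrarily small slope. This tolerance cannot be removed: we give two examples, one of them a quadratic energy on a compact convex subset of a Hilbert space, in which no Balanced Viscosity solution starts from a given equilibrium.
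\end{abstract}

\maketitle

\section{Introduction}

A slowly loaded system with a nonconvex energy rests in an equilibrium until that equilibrium is destroyed, and then it snaps to another one. Models of fracture, buckling and hysteresis describe this behavior by an energy $E\colon[0,T]\times\X\to\R$ on a metric space $(\X,d)$ and by a curve $\eta\colon[0,T]\to\X$, from which three things are expected. First, it should consist of critical points,
\begin{equation}\label{eq:crit}
|\partial E_t|(\eta(t))=0\qquad\text{for every }t\in[0,T].
\end{equation}
Second, it should be \emph{balanced}, that is,
\begin{equation}\label{eq:balance}
E_t(\eta(t))-E_s(\eta(s))=\int_s^t\partial_tE_r(\eta(r))\dd r-\mu([s,t))\qquad\text{for }0\le s\le t\le T,
\end{equation}
where $\mu\ge0$ is a \emph{purely atomic} measure, so that energy is lost only at jumps. Third, it should not jump over energy barriers. Balanced Viscosity solutions \cite{AR17} ensure the last property through the jump law
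\begin{equation}\label{eq:BV}
\mu(\{t\})=c_t\big(\eta^-(t),\eta^+(t)\big),\qquad c_t(x,x'):=\inf\int_0^1|\partial E_t|(\gamma)\,|\dot\gamma|\dd\tau ,
\end{equation}
where the infimum is over absolutely continuous curves from $x$ to $x'$.

Evolutions of global minimizers meet the first two requirements under little more than compactness \cite{MR15}, but they tunnel through barriers. Vanishing viscosity avoids tunneling. So does the gradient flow version of the scheme of Almi, Fornasier, Klemenc and Scagliotti \cite{AFKS}, which alternates between advancing the energy and relaxing the state by a \emph{transition rule}. For these constructions the hard requirement is the second one, because many small losses may add up to a diffuse part of $\mu$. To our knowledge, this has been excluded only under hypotheses on the critical set. Such hypotheses are difficult to check for a given energy, since the critical set is rarely known.

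In this paper we show that the three requirements are compatible whatever the critical set looks like. We use a freedom that the framework of \cite{AFKS} offers and vanishing viscosity does not, namely the choice of the transition rule.

\begin{main}{1 (simplified)}
Let $E$ have compact sublevels and a continuous, controlled power, and let limits of almost critical points be critical, with convergence of the energies (Assumptions \ref{a:comp}--\ref{a:closed}). Then from every critical point of $E_0$ there starts a Borel curve $\eta\colon[0,T]\to\X$ such that:
\begin{itemize}
\item \eqref{eq:crit} and \eqref{eq:balance} hold with a purely atomic measure $\mu$.
\item Up to motions inside connected sets of critical points of constant energy, $\eta$ has one-sided limits everywhere and is continuous outside the atoms of $\mu$.
\item At each atom $t$, the two limits are joined by a compact connected subset of the sublevel $\{E_t\le E_t(\eta^-(t))\}$.
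\end{itemize}
\end{main}

The jumps can be brought close to those of the gradient flow. Call a point \emph{$\sigma$-critical} if it lies within distance $\sigma$ of a point of slope at most $\sigma$.

\begin{main}{2 (simplified)}
Assume in addition that the slope is a lower semicontinuous strong upper gradient and that the energy is continuous along sequences of bounded slope and energy (Assumption 3$'$). Then, for every $\sigma>0$, the curve $\eta$ can be chosen so that each jump consists of finitely many gradient flow lines and finitely many connected sets of $\sigma$-critical points. On each piece the energy does not exceed its value at the entry point.
\end{main}

For smooth energies on $\R^d$ with finite critical sets and finitely many degenerate times, these curves satisfy \eqref{eq:BV} exactly once $\sigma$ is small (Proposition \ref{p:consistent}). In general some tolerance is unavoidable, for any method of construction.

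\begin{main}{3 (simplified)}
Under the assumptions of Theorem 2 there may be no balanced evolution with the jump law \eqref{eq:BV} from a given critical point. This happens for a quadratic energy on a compact convex subset of $L^2$. It also happens on a locally compact geodesic space, for an energy with locally Lipschitz slope and a negligible set of critical values at every time. In the second example, Theorem 2 fails for $\sigma=0$.
\end{main}

The proof of Theorem 1 rests on the following observation. Let $\Delta_t(x)$ be the largest energy drop that can be achieved from $x$ without rising above the level $E_t(x)$. Suppose that a discrete evolution loses energy through many small transitions. Then its own future, drawn in the landscape frozen at a suitable earlier time, is a connected set that stays below the level of that time. Hence almost all of the loss was available at once (Lemma \ref{l:key}). A rule that releases a fixed fraction of $\Delta_t$ therefore concentrates the dissipation in atoms. The argument uses no chain rule, no Sard theorem and no \L ojasiewicz inequality.

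We point out two limits of these results. They do not assert that vanishing viscosity, or the three rules studied in \cite{AFKS}, produce balanced evolutions. Moreover, our rules contain a nonlocal search, and we make no claim about its computational cost.

\subsection{Related work}
Zanini \cite{Z07} identified the limit of $\varepsilon\dot x=-\nabla E_t(x)$ in $\R^d$ under transversality conditions. Agostiniani and Rossi \cite{AR17} treated isolated critical points, and obtained a purely atomic dissipation from a \L ojasiewicz-type condition. Scilla and Solombrino extended this analysis to minimizing movements \cite{SS18a} and studied delayed loss of stability \cite{SS18b}.

The alternating scheme goes back to \cite{ACFS17}, where an energy inequality is proved. In \cite{AFKS} it is developed in locally compact metric spaces, for continuous energies with continuous slope. There the critical set must split into well-separated compact pieces that are connected by rectifiable paths, and the limit takes values in a quotient space. Atomicity of the dissipation is obtained under further conditions, among them a one-sided \L ojasiewicz-type inequality and the constancy of the power on each piece. We take from \cite{AFKS} the discrete scheme and the axiomatic treatment of transition rules.

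The most general results known to us are those of Agostiniani, Rossi and Savar\'e \cite{ARS26}, for semiconvex energies on Hilbert spaces. If the critical values are negligible at every time, they construct Dissipative Viscosity solutions, whose dissipation is not required to be atomic. They prove atomicity when the critical set in $[0,T]\times\X$ is countably $\mathcal H^1$-rectifiable. This condition is generic for smooth Fredholm energies, but it rules out continua of equilibria at all times, such as occur in their double-obstacle example. Their theorems describe the viscous limit and give an exact jump law, which ours do not. Ours hold for all energies in Assumptions \ref{a:comp}--\ref{a:closed}, and appear to be new already for $C^1$ energies on $\R^d$. We borrow from \cite{ARS26} the idea of passing to the limit in the graphs and then making a measurable selection; a selection is also used in \cite{ACFS17}.

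Accessibility as a modeling principle is due to Larsen \cite{L10}, who constructed crack evolutions whose jumps follow paths of almost decreasing energy, with a fixed positive tolerance on the height of the barriers. In Theorem 1 no excess over the starting level is allowed. The theory of \cite{MS18} gives an exact balance without global minimality, but it relies on a dissipation distance, which is absent here. Finally, our counterexamples combine Whitney's phenomenon \cite{W35} with two known sources of dry friction, families of bistable elements \cite{MT12} and wiggly energies \cite{ACJ96}.

\subsection{Plan of the Paper}
Section \ref{s:ass} contains the assumptions and the notion of solution. In Section \ref{s:ax} we state two axioms on the transition rule and prove Theorem 1. In Section \ref{s:rules} we construct rules that satisfy them and prove Theorem 2. Section \ref{s:non} proves Theorem 3, and Section \ref{s:app} gives applications to obstacle problems and cohesive fracture.

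\section{General Notations and Assumptions}\label{s:ass}

Let $(\X,d)$ be a metric space and $E\colon[0,T]\times\X\to[0,+\infty)$. An energy that takes the value $+\infty$ is to be restricted to its domain. We write
\[
|\partial E_t|(x):=\limsup_{y\to x}\frac{(E_t(x)-E_t(y))^+}{d(x,y)},\qquad \Crit_t:=\{x\in\X:|\partial E_t|(x)=0\},
\]
with slope zero at isolated points. A sequence $(x_n)$ has \emph{bounded energy} if $\sup_nE_0(x_n)<\infty$.

\begin{assumption}\label{a:comp}
The sublevel $\{E_0\le C\}$ is compact for every $C$.
\end{assumption}

\begin{assumption}\label{a:power}
The power $P_t(x):=\partial_tE_t(x)$ exists everywhere and is continuous on $[0,T]\times\{E_0\le C\}$ for every $C$. There are $C_1,C_2>0$ with $|P_t(x)|\le C_1E_t(x)+C_2$.
\end{assumption}

By Gr\"onwall's lemma, with $C_0:=C_2/C_1$,
\begin{equation}\label{eq:gronwall}
E_t(x)+C_0\le e^{C_1|t-s|}\,(E_s(x)+C_0).
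\end{equation}
Since $E_t=E_0+\int_0^tP_r\dd r$, the energy is jointly lower semicontinuous on $[0,T]\times\{E_0\le C\}$, and all sublevels of every $E_t$ are compact.

\begin{assumption}\label{a:closed}
If $(t_n,x_n)\to(t,x)$ with bounded energy and $|\partial E_{t_n}|(x_n)\to0$, then $x\in\Crit_t$ and $E_{t_n}(x_n)\to E_t(x)$.
\end{assumption}

When gradient flows are involved we use a stronger version.

\begin{assprime}
If $(t_n,x_n)\to(t,x)$ with bounded energy and $\sup_n|\partial E_{t_n}|(x_n)<\infty$, then
\[
E_{t_n}(x_n)\to E_t(x)\qquad\text{and}\qquad|\partial E_t|(x)\le\liminf_n|\partial E_{t_n}|(x_n).
\]
Moreover, $|\partial E_t|$ is a strong upper gradient for every $t$, that is,
$|E_t(\gamma(b))-E_t(\gamma(a))|\le\int_a^b|\partial E_t|(\gamma)|\dot\gamma|\dd\tau$ for every $\gamma\in AC([a,b],\X)$.
\end{assprime}

\begin{remark}\label{r:cont}
Assumption 3$'$ holds if $E$ and its slope are finite and jointly continuous, as in \cite{AFKS}. Indeed, along a curve $\gamma$ parametrized by arclength, the continuous function $E_t\circ\gamma+\int|\partial E_t|(\gamma)$ has nonnegative lower right Dini derivative and is therefore nondecreasing. The same holds for the reversed curve. Semiconvex energies are treated in Section \ref{s:app}.
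\end{remark}

A \emph{continuum} is a nonempty compact connected set. We use three classical facts about a compact metric space $Y$ \cite[Chapters IV and V]{N92}.
\begin{enumerate}[label=(T\arabic*)]
\item The continua in $Y$ form a compact space for the Hausdorff distance, and so do the nonempty compact sets. A decreasing sequence of nonempty compact sets converges to its intersection.
\item A connected component of $Y$ that is disjoint from a closed set $F$ is contained in an open and closed set disjoint from $F$.
\item If $Y$ is a continuum and $N\subsetneq Y$ is closed and nonempty, then every connected component of $N$ meets the boundary of $N$ in $Y$.
\end{enumerate}

\begin{definition}
The \emph{reachable set} $\Rc_t(x)$ is the connected component of $\{E_t\le E_t(x)\}$ that contains $x$. The \emph{available energy} is
\[
\Delta_t(x):=E_t(x)-\min_{\Rc_t(x)}E_t .
\]
A point $x$ is \emph{metastable at time $t$} if there are $(t_n,x_n)\to(t,x)$ with bounded energy and $\Delta_{t_n}(x_n)\to0$.
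\end{definition}

The set $\Rc_t(x)$ is a continuum, and it contains $\Rc_t(y)$ for each of its points $y$. Hence
\begin{equation}\label{eq:mono}
\Delta_t(y)\le\Delta_t(x)\quad\text{and}\quad 0\le E_t(x)-E_t(y)\le\Delta_t(x)\qquad\text{for }y\in\Rc_t(x).
\end{equation}

\begin{lemma}\label{l:meta}
Let Assumptions \ref{a:comp}--\ref{a:closed} hold. If $(t_n,x_n)\to(t,x)$ with bounded energy and $\Delta_{t_n}(x_n)\to0$, then $x\in\Crit_t$ and $E_{t_n}(x_n)\to E_t(x)$.
\end{lemma}

\begin{proof}
We argue as in Ekeland's principle. Choose positive $\sigma_n\to0$ with $\Delta_{t_n}(x_n)<\sigma_n^2$, and let $Y_n:=\{E_{t_n}\le E_{t_n}(x_n)\}$. By (T2) there is a relatively open and closed set $A_n\subset Y_n$, containing $x_n$, on which $E_{t_n}>E_{t_n}(x_n)-\sigma_n^2$. Let $y_n$ minimize $E_{t_n}+\sigma_nd(x_n,\cdot)$ on $A_n$. Then
\[
\sigma_nd(x_n,y_n)\le E_{t_n}(x_n)-E_{t_n}(y_n)<\sigma_n^2 .
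\]
Every $z$ close enough to $y_n$ with $E_{t_n}(z)<E_{t_n}(y_n)$ lies in $Y_n$, hence in $A_n$, and so satisfies $E_{t_n}(y_n)-E_{t_n}(z)\le\sigma_nd(y_n,z)$. Thus $|\partial E_{t_n}|(y_n)\le\sigma_n$. We conclude by applying Assumption \ref{a:closed} to $(t_n,y_n)$.
\end{proof}

\begin{definition}\label{d:sol}
A \emph{balanced evolution} is a Borel map $\eta\colon[0,T]\to\X$ with $\sup_tE_0(\eta(t))<\infty$, for which there is a finite measure $\mu\ge0$, concentrated on its set of atoms $J\subset[0,T)$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item The identities \eqref{eq:crit} and \eqref{eq:balance} hold.
\item For every $t\in[0,T]$ there are continua $\Lambda_t^-,\Lambda_t^+\subset\Crit_t$, with $\eta(t)\in\Lambda_t^-$ and with $\Lambda_t^-=\Lambda_t^+$ if $t\notin J$, such that
\[
E_t\equiv E_t(\eta(t))\ \text{ on }\Lambda_t^-,\qquad E_t\equiv E_t(\eta(t))-\mu(\{t\})\ \text{ on }\Lambda_t^+,
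\]
and $\dist(\eta(s),\Lambda_t^\pm)\to0$ as $s\to t^\pm$ within $[0,T]$.
\end{enumerate}
It is \emph{barrier-free} if moreover $\Lambda_t^+\subset\Rc_t(\eta(t))$ for every $t$.
\end{definition}

\begin{remark}
If $\Crit_t$ is totally disconnected, the sets $\Lambda_t^\pm$ reduce to the one-sided limits $\eta^\pm(t)$. In general they play the role of the equivalence classes in \cite{AFKS}. They cannot be avoided, since a state may have to cross a flat plateau instantaneously \cite[Example 1.2]{ARS26}. We do not assume that $E_t$ or $P_t$ is constant on the components of $\Crit_t$.
\end{remark}

\section{Discrete quasistatic evolutions: two axioms}\label{s:ax}

We recall the scheme of \cite{AFKS}. A \emph{transition rule} is a family of maps $\bar\omega_t\colon\X\to\X$, $t\in[0,T]$. Fix $x_0\in\Crit_0$ and $0<\delta<T$. Set $t_i:=i\delta$, let $M$ be the largest integer with $t_M<T$, and define
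\[
w_0:=x_0,\qquad w_i:=\bar\omega_{t_i}(w_{i-1})\quad(1\le i\le M).
\]
The \emph{discrete quasistatic evolution} $\eta^\delta$ equals $w_i$ on $[t_i,t_{i+1})$ for $i<M$, and $w_M$ on $[t_M,T]$.

\begin{axiom}\label{ax:reach}
For all $t$ and $x$, we have $\bar\omega_t(x)\in\Rc_t(x)$.
\end{axiom}

\begin{axiom}\label{ax:thorough}
There are $\beta>0$ and $\theta\in(0,1]$ such that, for all $t$ and $x$,
\[
E_t(x)-E_t(\bar\omega_t(x))\ge\min\{\beta,\ \theta\Delta_t(x)\}.
\]
\end{axiom}

Axiom \ref{ax:thorough} restricts only the transitions that release less than $\beta$. No regularity of the rule in $t$ or $x$ is required.

\subsection{Energy balance and the key estimate}
For $1\le i\le M$ we set
\[
a_i:=E_{t_i}(w_{i-1}),\qquad m_i:=a_i-E_{t_i}(w_i),\qquad R_i:=\Rc_{t_i}(w_{i-1}),
\]
and we define
\[
\mu^\delta(B):=\sum_{t_i\in B}m_i,\qquad \D^\delta(t):=P_t(\eta^\delta(t)),\qquad G^\delta:=\bigcup_{i=1}^M\{t_i\}\times R_i .
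\]
Axiom \ref{ax:reach} gives $m_i\ge0$ and $w_i\in R_i\cap R_{i+1}$, so a union of consecutive sets $R_i$ is a continuum. Axiom \ref{ax:thorough} gives
\begin{equation}\label{eq:small}
m_i<\beta\quad\Longrightarrow\quad\Delta_{t_i}(w_{i-1})\le m_i/\theta .
\end{equation}

\begin{lemma}\label{l:apriori}
Let Assumptions \ref{a:comp}, \ref{a:power} and Axiom \ref{ax:reach} hold. Then
\begin{equation}\label{eq:discbal}
E_t(\eta^\delta(t))=E_0(x_0)+\int_0^t\D^\delta\dd r-\mu^\delta([0,t]).
\end{equation}
There is a sublevel $K$ of $E_0$, independent of $\delta$, that contains all the sets $\{E_{t_i}\le a_i\}$. With $L:=\max_{[0,T]\times K}|P|$, we have $|\D^\delta|\le L$ and $\mu^\delta([0,T])\le E_0(x_0)+LT$.
\end{lemma}

\begin{proof}
The identity follows by integrating between the nodes. By \eqref{eq:gronwall} and $m_i\ge0$, induction gives $a_i+C_0\le e^{C_1t_i}(E_0(x_0)+C_0)$. A second use of \eqref{eq:gronwall} shows that we can take $K=\{E_0+C_0\le e^{2C_1T}(E_0(x_0)+C_0)\}$. The bound on $\mu^\delta$ follows from \eqref{eq:discbal} and $E\ge0$.
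\end{proof}

The next lemma is the core of the paper. The choice of the index $j$ is the one made in Riesz's rising sun lemma.

\begin{lemma}\label{l:key}
Let Assumptions \ref{a:comp}, \ref{a:power} and Axiom \ref{ax:reach} hold. Let $1\le k\le l\le M$, and let $p\in\R$ satisfy $P\ge p$ on $[t_k,t_l]\times(R_k\cup\dots\cup R_l)$. Then
\[
\max_{k\le j\le l}\Delta_{t_j}(w_{j-1})\ \ge\ a_k-a_l+p\,(t_l-t_k).
\]
\end{lemma}

\begin{proof}
Let $j\in\{k,\dots,l\}$ maximize $a_j-pt_j$. For $j\le i\le l$ and $y\in R_i$,
\begin{equation}\label{eq:future}
E_{t_j}(y)=E_{t_i}(y)-\int_{t_j}^{t_i}P_r(y)\dd r\le a_i-p\,(t_i-t_j)\le a_j .
\end{equation}
The connected set $R_j\cup\dots\cup R_l$ thus lies in $\{E_{t_j}\le a_j\}$. It contains $w_{j-1}$, so it is contained in $R_j$. In particular $w_{l-1}\in R_j$, and \eqref{eq:future} with $i=l$ gives
\[
\Delta_{t_j}(w_{j-1})\ge a_j-E_{t_j}(w_{l-1})\ge(a_j-pt_j)-(a_l-pt_l)\ge(a_k-pt_k)-(a_l-pt_l).\qedhere
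\]
\end{proof}

\subsection{Limiting construction}
For the rest of this section, Assumptions \ref{a:comp}--\ref{a:closed} and both axioms are in force. Let $\delta_n\to0$. By Lemma \ref{l:apriori} and (T1) we can pass to a subsequence along which
\begin{equation}\label{eq:conv}
\mu^{\delta_n}\rightharpoonup^*\bar\mu\ \text{ in }\mathcal M([0,T]),\qquad \D^{\delta_n}\rightharpoonup^*\D\ \text{ in }L^\infty(0,T),\qquad G^{\delta_n}\to G,
\end{equation}
the last convergence being in the Hausdorff distance of $[0,T]\times K$. Let $\bar J$ be the set of atoms of $\bar\mu$, and put
\[
e^-(t):=E_0(x_0)+\int_0^t\D\dd r-\bar\mu([0,t)),\qquad e^+(t):=e^-(t)-\bar\mu(\{t\}).
\]
We write $G_t:=\{y:(t,y)\in G\}$ and $G_I:=\bigcup_{t\in I}G_t$. Note that $x_0\in G_0$ and that all cluster points of $(\eta^{\delta_n}(t))_n$ lie in $G_t$. By \eqref{eq:discbal},
\begin{equation}\label{eq:enconv}
E_t(\eta^{\delta_n}(t))\to e^-(t)\qquad\text{for }t\notin\bar J.
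\end{equation}
We do not display the dependence of $t_i,a_i,m_i,R_i$ on $n$. If $i=i(n)$ and $t_i\to t$, possibly along a subsequence, then \eqref{eq:discbal} and the portmanteau theorem give
\begin{equation}\label{eq:port}
\limsup m_i\le\bar\mu(\{t\}),\qquad e^+(t)\le\liminf a_i\le\limsup a_i\le e^-(t).
\end{equation}

\begin{lemma}\label{l:graph}
The set $G$ has the following properties.
\begin{enumerate}[label=(\alph*)]
\item $G_I$ is nonempty and connected for every nonempty interval $I\subset[0,T]$. In particular, each $G_t$ is a continuum.
\item $E_t\le e^-(t)$ on $G_t$.
\item If $G\ni(s_k,y_k)\to(t,y)$ and $\bar\mu(\{s_k\})\to0$, then $y$ is metastable at time $t$, $y\in\Crit_t$, and $E_t(y)=\lim_ke^-(s_k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Every interval is an increasing union of compact ones, so let $I$ be compact. Let $I_h$ be its closed $h$-neighborhood in $[0,T]$. For large $n$ the set $\bigcup\{R_i:t_i\in I_h\}$ is a continuum. A subsequential limit is a continuum $A_h$ with $G_I\subset A_h\subset G_{I_h}$. As $h\downarrow0$, the nonempty compact sets $G_{I_h}$ decrease to $G_I$. Hence $A_h\to G_I$, and $G_I$ is a continuum.

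(b) This follows from $E_{t_i}\le a_i$ on $R_i$, from \eqref{eq:port}, and from lower semicontinuity.

(c) Put $\varepsilon_k:=\bar\mu(\{s_k\})+1/k$. By \eqref{eq:conv} and \eqref{eq:port}, for each $k$ we find $n$, $i$ and $z_k\in R_i$ with
\[
|t_i-s_k|+d(z_k,y_k)\le\varepsilon_k,\qquad m_i\le\varepsilon_k,\qquad|a_i-e^-(s_k)|\le\varepsilon_k .
\]
For large $k$ we have $\varepsilon_k<\beta$. Then \eqref{eq:small} and \eqref{eq:mono} yield $\Delta_{t_i}(z_k)\le\varepsilon_k/\theta$ and $|E_{t_i}(z_k)-a_i|\le\varepsilon_k/\theta$. The claim follows from Lemma \ref{l:meta}.
\end{proof}

Define $p(t):=\min_{G_t}P_t$ and $q(t):=\max_{G_t}P_t$. Since $G$ is compact, $p$ is lower semicontinuous and $q$ is upper semicontinuous.

\begin{proposition}\label{p:measure}
The nonatomic part of $\bar\mu$ is absolutely continuous, and its density $\rho$ satisfies
\[
p\le\D-\rho\le\D\le q\qquad\text{a.e.\ in }(0,T).
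\]
\end{proposition}

\begin{proof}
We have $\limsup_n\D^{\delta_n}(t)\le q(t)$ for every $t$, so $\D\le q$ a.e.\ by Fatou's lemma.

Let $F$ be the finite set of atoms of mass at least $\beta$. Take an interval $I=[s,t]\subset(0,T)\setminus F$ with $s<t$ and $s,t\notin\bar J$, and let $p_I$ be the minimum of $P$ on $I\times G_I$. Let $t_k,\dots,t_l$ be the nodes of the $n$-th partition that lie in $I$. The sets $R_k\cup\dots\cup R_l$ accumulate only in $G_I$, so $P\ge p_I-o(1)$ on $I\times(R_k\cup\dots\cup R_l)$. By \eqref{eq:port},
\[
a_k\to e^-(s),\qquad a_l\to e^-(t),\qquad\limsup_n\max_{k\le j\le l}m_j\le\max_{r\in I}\bar\mu(\{r\})<\beta .
\]
Lemma \ref{l:key} and \eqref{eq:small} therefore give $e^-(s)-e^-(t)+p_I(t-s)\le\theta^{-1}\bar\mu(I\cap\bar J)$, that is,
\begin{equation}\label{eq:interval}
\bar\mu(I)+\int_I(p_I-\D)\dd r\le\theta^{-1}\bar\mu(I\cap\bar J).
\end{equation}
Now subdivide $I$ at points outside $\bar J$, sum \eqref{eq:interval} over the pieces, and let the mesh tend to zero. If intervals $I'\ni r$ shrink to $r$, then $p_{I'}\to p(r)$ by compactness of $G$. By dominated convergence, \eqref{eq:interval} holds with the function $p$ in place of $p_I$.

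Thus the finite signed measure $\bar\mu+(p-\D)\mathcal L^1-\theta^{-1}\bar\mu|_{\bar J}$ is nonpositive on all such intervals. It is then nonpositive on the open subsets of $(0,T)\setminus F$, and by regularity on its Borel subsets. Restricting to the complement of $\bar J$, we find that the nonatomic part of $\bar\mu$ is at most $(\D-p)\mathcal L^1$.
\end{proof}

\begin{remark}
If $P_t$ is constant on $G_t$ for a.e.\ $t$, then $\rho=0$ and $\bar\mu$ itself is purely atomic. Otherwise, the proposition says that the net rate $\D-\rho$ is the power of some state in $G_t$. This is the state that we select.
\end{remark}

\begin{main}{1 (complete)}
Let Assumptions \ref{a:comp}--\ref{a:closed} hold, let $x_0\in\Crit_0$, and let the transition rule satisfy Axioms \ref{ax:reach} and \ref{ax:thorough}; such a rule always exists. For every sequence $\delta_n\to0$ there are a subsequence and a barrier-free balanced evolution $\eta$ with $\eta(0)=x_0$ such that:
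\begin{enumerate}
\item For every $t\in[0,T)\setminus J$, we have $\dist(\eta^{\delta_n}(t),\Lambda_t^-)\to0$ and $E_t(\eta^{\delta_n}(t))\to E_t(\eta(t))$.
\item For every $t\in(0,T]$, the state $\eta(t)$ is metastable at time $t$.
\end{enumerate}
\end{main}

\begin{proof}
A rule satisfying the axioms is given in Section \ref{ss:flood}. We take the subsequence in \eqref{eq:conv}.

\textbf{Step 1: The continua $\Lambda_t^\pm$.} For $t\notin\bar J$ let $\Lambda_t^\pm:=G_t$. By Lemma \ref{l:graph}(c), applied to constant sequences, this continuum consists of metastable critical points of energy $e^-(t)$. For $t\in\bar J$ let
\[
\Lambda_t^-:=\bigcap_{h>0}\overline{G_{(t-h,t)}}\quad\text{if }t>0,\qquad\Lambda_t^+:=\bigcap_{h>0}\overline{G_{(t,t+h)}}\quad\text{if }t<T .
\]
These are continua by Lemma \ref{l:graph}(a) and (T1), and they lie in $G_t$. As $s\to t^\pm$ with $s\ne t$, we have $\bar\mu(\{s\})\to0$ and $e^-(s)\to e^\pm(t)$. By Lemma \ref{l:graph}(c), the set $\Lambda_t^\pm$ consists of metastable critical points of energy $e^\pm(t)$. If $0\in\bar J$ we put $\Lambda_0^-:=\{x_0\}$, and if $T\in\bar J$ we put $\Lambda_T^+:=\Lambda_T^-$.

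\textbf{Step 2: Selection.} By Proposition \ref{p:measure} there is a Borel function $g$ with $g=\D-\rho$ a.e.\ and $p\le g\le q$ everywhere. Since $G_t$ is connected, $(t,g(t))$ belongs to the image of the continuous map $G\ni(t,y)\mapsto(t,P_t(y))$. A continuous surjection between compact metric spaces has a Borel right inverse \cite[Theorem I.4.2]{P67}. This gives a Borel map $\eta$ with $\eta(t)\in G_t$ and $P_t(\eta(t))=g(t)$. We modify it on the countable set $\bar J\cup\{0\}$ so that $\eta(0)=x_0$ and $\eta(t)\in\Lambda_t^-$ for all $t$.

\textbf{Step 3: Conclusion.} Let $J:=\bar J\setminus\{T\}$ and $\mu:=\bar\mu|_J$. For every $t$, the state $\eta(t)$ is critical and
\[
E_t(\eta(t))=e^-(t)=E_0(x_0)+\int_0^t(\D-\rho)\dd r-\mu([0,t)).
\]
Since $\D-\rho=P_r(\eta(r))$ a.e., this is \eqref{eq:balance}. The graph of $\eta$ lies in the compact set $G$, so $\dist(\eta(s),\Lambda_t^\pm)\to0$ as $s\to t^\pm$. By Lemma \ref{l:graph}(a) and (b), $\Lambda_t^+\subset G_t\subset\Rc_t(\eta(t))$, so $\eta$ is barrier-free. Item (1) follows from $\Lambda_t^-=G_t$ and \eqref{eq:enconv}, and item (2) from Step 1.
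\end{proof}

\section{Examples of transition rules and their jumps}\label{s:rules}

\subsection{The deepest reachable state}\label{ss:flood}
Let $\bar\omega_t(x)$ be any minimizer of $E_t$ on the continuum $\Rc_t(x)$. This rule satisfies Axiom \ref{ax:reach}, and it satisfies Axiom \ref{ax:thorough} with $\theta=1$ and any $\beta$. It depends only on the topology of $\X$.

\subsection{The gradient flow with search}
From now on Assumptions \ref{a:comp}, \ref{a:power} and 3$'$ are in force. A \emph{flow line} of $E_t$ is a curve $\gamma\in AC([0,1],\X)$ such that
\begin{equation}\label{eq:flow}
E_t(\gamma(a))-E_t(\gamma(b))=\frac12\int_a^b\big(|\partial E_t|^2(\gamma)+|\dot\gamma|^2\big)\dd\tau\qquad\text{for }0\le a\le b\le1 .
\end{equation}
Along it, $|\dot\gamma|=|\partial E_t|(\gamma)$ a.e. A flow line starts from every point $x$. This is \cite[Proposition 2.2.3 and Theorem 2.3.3]{AGS}, applied in the compact space $\{E_t\le E_t(x)\}$, where the slope is unchanged and is a lower semicontinuous strong upper gradient.

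Fix $\sigma>0$. The following rule runs the flow, and searches only where the flow may stall. Given $(t,x)$, define
\[
Q:=\{y:E_t(y)\le E_t(x),\ |\partial E_t|(y)\le\sigma\},\qquad N:=\{y\in\Rc_t(x):\dist(y,Q)\le\sigma\}.
\]
Both sets are compact, and $Q$ contains the global minimizers of $E_t$. There are three cases.
\begin{enumerate}[label=(R\arabic*)]
\item If $x\notin N$, put $A:=\emptyset$ and $x':=x$.
\item If $x\in N\ne\Rc_t(x)$, let $A$ be the connected component of $x$ in $N$. By (T3) we can choose $x'\in A$ with $\dist(x',Q)=\sigma$.
\item If $N=\Rc_t(x)$, put $A:=N$.
\end{enumerate}
In cases (R1) and (R2) we take a flow line $\gamma$ from $x'$ and set $\bar\omega_t^\sigma(x):=\gamma(1)$. In case (R3) we let $\bar\omega_t^\sigma(x)$ be a minimizer of $E_t$ on $A$. We call $A$ the \emph{search set} of the transition.

\begin{lemma}\label{l:rule}
In cases (R1) and (R2), the flow line lowers the energy by at least $\sigma^2$. The rule $\bar\omega^\sigma$ satisfies Axioms \ref{ax:reach} and \ref{ax:thorough} with $\beta=\sigma^2$ and $\theta=1$.
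\end{lemma}

\begin{proof}
The energy drop along $\gamma$ equals $\int_0^1|\partial E_t|^2(\gamma)=\int_0^1|\dot\gamma|^2$. If it were less than $\sigma^2$, then $\gamma$ would meet $Q$ and would have length less than $\sigma$. This contradicts $\dist(x',Q)\ge\sigma$. In case (R3) the drop is $\Delta_t(x)$, so Axiom \ref{ax:thorough} holds. Axiom \ref{ax:reach} holds because $A$ and $\gamma([0,1])$ lie in $\Rc_t(x)$.
\end{proof}

\begin{lemma}\label{l:flows}
Let $r_k\to t$ and let $\gamma_k$ be flow lines of $E_{r_k}$ contained in a fixed sublevel of $E_0$. Along a subsequence, $\gamma_k$ converges uniformly to a flow line $\gamma$ of $E_t$, and $E_{r_k}(\gamma_k(1))\to E_t(\gamma(1))$.
\end{lemma}

\begin{proof}
By \eqref{eq:flow}, the speeds and the slopes along $\gamma_k$ are bounded in $L^2(0,1)$. By the theorems of Arzel\`a--Ascoli and Helly, along a subsequence $\gamma_k\to\gamma$ uniformly and $E_{r_k}\circ\gamma_k\to\varphi$ pointwise, with $\varphi$ nonincreasing and $\varphi\ge E_t\circ\gamma$. By Fatou's lemma, $\liminf_k|\partial E_{r_k}|(\gamma_k(\tau))$ is finite for a.e.\ $\tau$. For such $\tau$, Assumption 3$'$ shows that this lower limit bounds $|\partial E_t|(\gamma(\tau))$ and that $\varphi(\tau)=E_t(\gamma(\tau))$.

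By lower semicontinuity, $\gamma$ is absolutely continuous, its speed and slope are in $L^2$, and ``$\ge$'' holds in \eqref{eq:flow} for a.e.\ $a<b$. The upper gradient inequality shows that $E_t\circ\gamma$ is continuous and gives ``$\le$''. So $\gamma$ is a flow line. Finally, $\varphi(1)\le\varphi(\tau)=E_t(\gamma(\tau))$ for a.e.\ $\tau$, and letting $\tau\to1$ gives $\varphi(1)=E_t(\gamma(1))$.
\end{proof}

\subsection{Characterizing the jumps}
Recall that $x$ is $\sigma$-critical for $E_t$ if $d(x,y)\le\sigma$ for some $y$ with $|\partial E_t|(y)\le\sigma$.

\begin{definition}
Let $\sigma\ge0$. A \emph{$\sigma$-transition} of $E_t$ from $x$ to $x'$ is a finite sequence $x=z_0,\dots,z_m=x'$ such that, for each $j$, one of the following holds:
\begin{enumerate}
\item[(F)] a flow line of $E_t$ leads from $z_{j-1}$ to $z_j$;
\item[(S)] $z_{j-1}$ and $z_j$ lie in a continuum of $\sigma$-critical points contained in $\{E_t\le E_t(z_{j-1})\}$.
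\end{enumerate}
\end{definition}

\begin{main}{2 (complete)}
Let Assumptions \ref{a:comp}, \ref{a:power} and 3$'$ hold, let $\sigma>0$, and let $\eta$ be the evolution constructed in Theorem 1 from the rule $\bar\omega^\sigma$. For every $t\in J$ there is a $\sigma$-transition of $E_t$ from $\eta(t)$ to every point of $\Lambda_t^+$.
\end{main}

\begin{proof}
\textbf{Step 1: A window around the jump.} Choose $s_k\uparrow t$ and $s_k'\downarrow t$ outside $\bar J$; if $t=0$, take $s_k=0$ instead. By \eqref{eq:enconv} and a diagonal argument, there are $n_k\to\infty$ such that, along a subsequence,
\[
u_k:=\eta^{\delta_{n_k}}(s_k)\to u\in\Lambda_t^-,\qquad v_k:=\eta^{\delta_{n_k}}(s_k')\to v\in\Lambda_t^+,\qquad E_t(u_k)\to e^-(t)=E_t(u).
\]
The transitions at the nodes in $(s_k,s_k']$ lead from $u_k$ to $v_k$. By Lemmas \ref{l:apriori} and \ref{l:rule}, at most $(E_0(x_0)+LT)/\sigma^2$ of them contain a flow line. We may assume that their number $\ell\ge0$ does not depend on $k$. Denote the flow lines, in order, by $\gamma_k^1,\dots,\gamma_k^\ell$.

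\textbf{Step 2: The sets between the flow lines.} Put $b_k^0:=u_k$ and $b_k^j:=\gamma_k^j(1)$ for $j\ge1$. For $0\le j\le\ell$, let $B_k^j$ be the union of $\{b_k^j\}$ and of the search sets used after reaching $b_k^j$, up to the start of the next flow line or the end of the window. It is a continuum. It contains $\gamma_k^{j+1}(0)$ if $j<\ell$, and $v_k$ if $j=\ell$. Unless $B_k^j$ is a singleton, each of its points lies within distance $\sigma$ of some $y\in K$ with $|\partial E_r|(y)\le\sigma$ for some $r\in[s_k,s_k']$.

Let $h_k:=s_k'-s_k$. In the window, the discrete energy increases by at most $Lh_k$, and $|E_r-E_t|\le Lh_k$ on $K$. Hence
\begin{equation}\label{eq:B}
E_t\le E_t(b_k^j)+3Lh_k\qquad\text{on }B_k^j .
\end{equation}

\textbf{Step 3: The limit.} By Lemma \ref{l:flows} and (T1), along a subsequence each $\gamma_k^j$ converges to a flow line $\gamma^j$ of $E_t$, each $B_k^j$ converges to a continuum $B^j$, and $b_k^j\to b^j$ with $E_t(b_k^j)\to E_t(b^j)$. By \eqref{eq:B}, $E_t\le E_t(b^j)$ on $B^j$. By compactness of $K$ and Assumption 3$'$, the set $B^j$ is a singleton or consists of $\sigma$-critical points of $E_t$. After deleting singletons, the list
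\[
\Lambda_t^-,\ B^0,\ \gamma^1,\ B^1,\ \dots,\ \gamma^\ell,\ B^\ell,\ \Lambda_t^+
\]
gives the required $\sigma$-transition.
\end{proof}

In the classical setting the tolerance leaves no trace on the jump law. Part (a) below also shows that our evolutions never follow a linearly unstable branch, which viscous limits may do \cite{SS18b}.

\begin{proposition}\label{p:consistent}
Let $\X=\R^d$ and let $E\in C^2$ satisfy Assumptions \ref{a:comp} and \ref{a:power}.
\begin{enumerate}[label=(\alph*)]
\item If $x$ is metastable at time $t$, then $\nabla^2E_t(x)\ge0$.
\item Suppose that every $\Crit_t$ is finite and that degenerate critical points occur at finitely many times only. Then, for all small $\sigma$, the evolutions of Theorem 2 satisfy \eqref{eq:BV} at every $t\in J$, with $\eta^-(0):=x_0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Otherwise there are a unit vector $v$ and $c,r>0$ with $v\cdot\nabla^2E_s(y)v\le-c$ for $|s-t|<r$ and $|y-x|<2r$. For $|y-x|<r$, choose the sign so that $\pm v\cdot\nabla E_s(y)\le0$. Then $E_s$ decreases along the segment from $y$ to $y\pm rv$, and $\Delta_s(y)\ge cr^2/2$. So $x$ is not metastable.

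(b) If $t>0$ and $\eta(t)$ is nondegenerate, then it is a strict local minimizer by (a). Thus $\Rc_t(\eta(t))=\{\eta(t)\}$ and $t\notin J$. So $J$ lies in a finite set that does not depend on $\sigma$, and it suffices to treat one fixed time $t$.

The function $X(x,x'):=c_t(x,x')-E_t(x)+E_t(x')$ is nonnegative, satisfies the triangle inequality, and vanishes on steps of type (F). For small $\varepsilon$, the open $\varepsilon$-balls around the points of $\Crit_t$ are disjoint, and $X\le C\varepsilon$ for two points of the same ball. For small $\sigma$, these balls contain all $\sigma$-critical points of the compact set $\{E_t\le\max_{\Crit_t}E_t\}$, so every step of type (S) stays in one ball. Follow a $\sigma$-transition between two critical points. Whenever $z_j$ lies in a ball, skip to the last point of the sequence in that ball. Each ball is then used at most once, and all remaining steps are of type (F). Hence $X(\eta^-(t),\eta^+(t))\le C\varepsilon\,\#\Crit_t$. Since $X$ takes finitely many values on $\Crit_t\times\Crit_t$, this value is zero if $\varepsilon$ was chosen small enough.
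\end{proof}

\section{Non-existence of Balanced Viscosity solutions}\label{s:non}

We say that a balanced evolution \emph{obeys the viscous jump law} if for every $t\in J$ there are $x\in\Lambda_t^-$ and $x'\in\Lambda_t^+$ with $c_t(x,x')=\mu(\{t\})$. When one-sided limits exist and are taken as $\Lambda_t^\pm$, this is \eqref{eq:BV}.

\begin{main}{3 (complete)}
There are two triples $(\X,E,x_0)$ satisfying Assumptions \ref{a:comp}, \ref{a:power} and 3$'$, with $T=1$ and $x_0\in\Crit_0$, for which no balanced evolution from $x_0$ obeys the viscous jump law.
\begin{enumerate}[label=(\alph*)]
\item In the first, $\X$ is a compact convex subset of a Hilbert space and $E$ is quadratic.
\item In the second, $\X$ is a locally compact geodesic space, $E$ and $P$ are continuous, the slope is locally Lipschitz in $(t,x)$, and $E_t(\Crit_t)$ is Lebesgue negligible for every $t$. Moreover, there is no balanced evolution from $x_0$ that admits, at every $t\in J$, a $0$-transition from $\eta(t)$ to a point of $\Lambda_t^+$.
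\end{enumerate}
\end{main}

\subsection{A continuum of relays}

\begin{proof}[Proof of (a)]
Let $\X\subset L^2(0,2)$ be the set of nonincreasing functions with values in $[0,1]$. It is compact and convex. Define
\[
E_t(u):=4+\int_0^2W_{\xi-t}(u(\xi))\dd\xi,\qquad W_r(v):=rv-v^2,\qquad x_0:=0 .
\]
The power is $P_t(u)=-\int_0^2u$. The energy is semiconvex, so Assumption 3$'$ holds by the proof of Corollary \ref{c:convex} below. Since $E_0(u)\ge E_0(0)-\|u\|^2$, the point $x_0$ is critical.

For $u\in\X$ put $f(\xi):=W'_{\xi-t}(u(\xi))=\xi-t-2u(\xi)$. This function is increasing, so the truncation $u_\tau$ of $u-\tau f$ to $[0,1]$ belongs to $\X$ for $\tau>0$. As $\tau\downarrow0$, the quotient $(u-u_\tau)/\tau$ converges in $L^2$ to the function $\tilde f$ that equals $f$ on $\{0<u<1\}$, $\min\{f,0\}$ on $\{u=0\}$, and $\max\{f,0\}$ on $\{u=1\}$. Also $E_t(u)-E_t(u_\tau)=\tau\|\tilde f\|^2+o(\tau)$. Therefore
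\begin{equation}\label{eq:relay}
|\partial E_t|(u)\ge\|\tilde f\|_{L^2}.
\end{equation}
As $f$ vanishes at one point at most, every critical point has the form $u_y:=\mathbf 1_{(0,y)}$ with $t\le y\le2$.

Let $t\le y<y'\le2$. Along an absolutely continuous curve between $u_y$ and $u_{y'}$, the value at a.e.\ $\xi\in(y,y')$ is an absolutely continuous function of the parameter and sweeps $[0,1]$. By \eqref{eq:relay}, the Cauchy--Schwarz inequality and Fubini's theorem,
\[
c_t(u_y,u_{y'})\ge\int_y^{y'}\!\!\int_0^1|W'_{\xi-t}(v)|\dd v\dd\xi>|E_t(u_y)-E_t(u_{y'})| .
\]
The last inequality is strict because $W_r'$ changes sign in $(0,1)$ for $0<r<2$. Hence the viscous jump law forces $J=\emptyset$.

Since $E_t(u_y)=4+y^2/2-(t+1)y$ is not constant on any interval, the sets $\Lambda_t^\pm$ are singletons. So $\eta(t)=u_{y(t)}$ with $y$ continuous and $y(0)=0$. The balance \eqref{eq:balance} reads
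\[
y(t)\big(t+1-y(t)/2\big)=\int_0^ty(r)\dd r .
\]
By Gr\"onwall's lemma, $y=0$ for small times. This contradicts $y(t)\ge t$.
\end{proof}

\subsection{A moving trap}
In the previous example the state can escape by a $0$-transition along the arc $y\mapsto u_y$. We now remove this possibility. A critical point will slide down a slope behind infinitely many small ridges, which no flow line can cross.

\begin{proof}[Proof of (b)]
\textbf{Step 1: The space and the energy.} Let $\X=\R^2$, with coordinates $(y,z)$ and with the Carnot--Carath\'eodory distance of the vector fields $Y=z^2\partial_y$ and $Z=\partial_z$. This Grushin plane is a geodesic space with the Euclidean topology. Its absolutely continuous curves are those with $\dot y=z^2u$ and $u,\dot z\in L^1$. Their metric speed is $(u^2+\dot z^2)^{1/2}$, where $u=0$ on $\{z=0\}$ \cite[Chapter 3]{ABB}. Consequently, the slope of a smooth function $f$ is $((Yf)^2+(Zf)^2)^{1/2}$.

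Take smooth cutoffs $\chi,\psi\colon\R\to[0,1]$, where $\chi$ has compact support in $(1,4)$ and equals $1$ on $[2,3]$, and $\psi$ has compact support and equals $1$ on $[-5,5]$. Write
\[
r:=y-t,\qquad w:=z-r,\qquad h(y):=\tfrac12(y-2)^2,\qquad s_k:=2^{-k},
\]
and define
\[
E_t(y,z):=h(y)+\frac{w^2}2+\sum_{k\ge2}\phi_k,\qquad\phi_k:=6s_k^4\,\chi\Big(\frac r{s_k^2}\Big)\,\psi\Big(\frac z{s_k}\Big)\sin\frac y{s_k^4}.
\]
Let $x_0:=(0,0)$. The supports of the $\phi_k$ are disjoint and shrink to the point $(t,0)$, and $|z|\le Cs_k$ on the support of $\phi_k$. Direct differentiation gives
\[
\partial_t\phi_k=O(s_k^2),\qquad Y\phi_k=O(s_k^2),\qquad Z\phi_k=O(s_k^3),
\]
and the derivatives of $Y\phi_k$ and $Z\phi_k$ along $\partial_t$, $Y$ and $Z$ are bounded uniformly in $k$. The tails of the series thus have vanishing Lipschitz constants. It follows that $|\partial E_t|=((YE_t)^2+(ZE_t)^2)^{1/2}$, computed termwise, that this function is locally Lipschitz, and that $P$ is continuous. The energy is nonnegative and coercive, and $|P|\le|w|+C$. So Assumptions \ref{a:comp} and \ref{a:power} hold, and Assumption 3$'$ holds by Remark \ref{r:cont}.

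\textbf{Step 2: Critical points.} The point $(t,0)$ is critical, with energy $h(t)$ and power $0$. It is the only critical point with $r\le0$, since there $ZE_t=w$ and $YE_t=z^2(y-2-w)$. It is also the only one with $z=0$, since there $ZE_t=-r$. All the others are Euclidean critical points of $E_t$, which is smooth away from $(t,0)$. By Sard's theorem, $E_t(\Crit_t)$ is negligible.

Fix a large $k$ and write $s:=s_k$. At a critical point with $r\le3s^2$ we have $r\ge0$, and $ZE_t=0$ gives $w=O(s^3)$. Hence
\begin{equation}\label{eq:low}
|z|\le4s^2\quad\text{and}\quad E_t\le h(t)+s^2\qquad\text{on }\Crit_t\cap\{r\le3s^2\}.
\end{equation}

\textbf{Step 3: The ridges.} For $a\in2\pi s^4\mathbb Z$ consider the strip $S_a:=\{a\le y\le a+s^4\}$. Call it \emph{active at time $t$} if $2s^2<r<3s^2$ on it. On an active strip,
\begin{align}
E_t&\ge h(t)-6s^2+\tfrac12(5s-3s^2)^2-6s^4\ge h(t)+2s^2&&\text{if }|z|\ge5s,\label{eq:wall}\\
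\partial_yE_t&\ge-2-|w|+6\cos1\ge1&&\text{if }|z|\le5s.\label{eq:ridge}
\end{align}
By \eqref{eq:low} and \eqref{eq:ridge}, a critical point in an active strip would have $z=0$. By Step 2, there is none.

For $\gamma=(y,z)\in AC([0,1],\X)$ let
\[
\Exc(\gamma):=\int_0^1\big(|\partial E_t|(\gamma)|\dot\gamma|+(E_t\circ\gamma)'\big)\dd\tau .
\]
The integrand is nonnegative, and it vanishes on flow lines. Let $S_a$ be active and put $\kappa(y):=\min\{(y-a)^+,s^4\}$. We claim that
\begin{equation}\label{eq:exc}
\Exc(\gamma)\ge2\big(\kappa(y(1))-\kappa(y(0))\big)\qquad\text{whenever }E_t(\gamma(0))\le h(t)+s^2 .
\end{equation}
If $\gamma$ meets $S_a\cap\{|z|\ge5s\}$, then the energy rises by $s^2$ by \eqref{eq:wall}, and $\Exc(\gamma)\ge2s^2\ge2s^4$. Otherwise, while $\gamma$ is in $S_a$, the Cauchy--Schwarz inequality and \eqref{eq:ridge} bound the integrand from below by
\[
|\dot y\,\partial_yE_t|+|\dot z\,\partial_zE_t|+\dot y\,\partial_yE_t+\dot z\,\partial_zE_t\ge2\dot y^+ .
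\]
This proves \eqref{eq:exc}.

Let $x,x'\in\Crit_t$, with $x$ to the left of the active strip $S_a$. If $c_t(x,x')=E_t(x)-E_t(x')$, then there are curves from $x$ to $x'$ with arbitrarily small $\Exc$. By \eqref{eq:low} and \eqref{eq:exc}, the point $x'$ also lies to the left of $S_a$. The same conclusion holds if there is a $0$-transition from $x$ to $x'$. Indeed, the energies $E_t(z_j)$ do not increase, steps of type (F) preserve $\{y\le a\}$ by \eqref{eq:exc}, and the continua in steps of type (S) do not meet $S_a$.

\textbf{Step 4: Conclusion.} Let $\eta$ be a balanced evolution from $x_0$ whose jumps are of either kind. Let $I\subset[0,1]$ be the time interval on which $S_a$ is active. For $t\in I$, each of the continua $\Lambda_t^\pm$ lies on one side of $S_a$. If $\eta(t)$ lies to the left, then so do $\Lambda_t^-$ and, by Step 3, $\Lambda_t^+$. Hence $\eta$ stays to the left for a short time after $t$. If $\eta$ lies to the left just before $t$, then so do $\Lambda_t^-$ and $\eta(t)$. Therefore, once $\eta$ is to the left of $S_a$ at some time in $I$, it remains there for the rest of $I$.

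The activity intervals of consecutive strips overlap, because $s^2-s^4>2\pi s^4$. A point to the left of one strip is to the left of the next, and $x_0$ is to the left of the strips active at time $0$. By induction, $r\le3s_k^2$ along $\eta$ on all of $[0,1]$. Letting $k\to\infty$ and using Step 2, we obtain $\eta(t)=(t,0)$. Now \eqref{eq:balance} gives $\mu([0,t))=h(0)-h(t)$. So $\mu$ is nonzero and has no atoms, a contradiction.
\end{proof}

\section{Applications}\label{s:app}

\begin{corollary}\label{c:convex}
Let $E_t$ be $\lambda$-convex on a Hilbert space, or $\lambda$-convex along geodesics of a complete metric space, with $\lambda\in\R$ and the domain $\X$ independent of $t$. If Assumptions \ref{a:comp} and \ref{a:power} hold, then Theorems 1 and 2 apply.
\end{corollary}

\begin{proof}
By \cite[Theorem 2.4.9 and Corollary 2.4.10]{AGS}, the slope is a strong upper gradient and
\[
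E_t(x)\le E_t(y)+|\partial E_t|(x)\,d(x,y)-\tfrac\lambda2d^2(x,y)\qquad\text{for all }x,y\in\X .
\]
Write this inequality at $(t_n,x_n)$, for a sequence as in Assumption 3$'$. The choice $y=x$ and lower semicontinuity give $E_{t_n}(x_n)\to E_t(x)$. Passing to the limit for arbitrary $y$ then gives the bound on $|\partial E_t|(x)$.
\end{proof}

In both examples below the distance is that of $L^2(\Omega)$, for a bounded Lipschitz domain $\Omega\subset\R^d$ of any dimension. Additive constants in the energy are omitted.

\subsection{The double-obstacle energy}
Let $\X=\{u\in H^1(\Omega):|u|\le1\}$, let $f\in C^1([0,T];L^2(\Omega))$, and set
\[
E_t(u)=\int_\Omega\Big(\tfrac12|\nabla u|^2-\tfrac12u^2-f(t)u\Big)\dd x .
\]
Corollary \ref{c:convex} applies with $\lambda=-1$. So a barrier-free balanced evolution starts from every equilibrium, for every such domain and load. This includes the long intervals with continua of equilibria at all times, for which the results of \cite{ARS26} do not guarantee an atomic dissipation.

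\subsection{Cohesive fracture}
Let an interface $\Gamma$ split $\Omega$ into two Lipschitz domains, each carrying a part of positive measure of the Dirichlet boundary $\partial_D\Omega$. Let $\X$ be the space of functions $v\in H^1(\Omega\setminus\Gamma)$ that vanish on $\partial_D\Omega$, and let $[v]$ denote the jump across $\Gamma$. Take a boundary displacement $b\in C^1([0,T];H^1(\Omega))$ and a nondecreasing function $g\colon[0,\infty)\to[0,\infty)$ with Lipschitz derivative, and set
\[
E_t(v)=\frac12\int_{\Omega\setminus\Gamma}|\nabla(v+b(t))|^2\dd x+\int_\Gamma g(|[v]|)\dd\mathcal H^{d-1}.
\]
The sublevels are compact by the theorems of Poincar\'e and Rellich and the compactness of the trace. The power $\int\nabla(v+b)\cdot\nabla\dot b$ is continuous under weak convergence in $H^1$, and it is controlled by the energy. The function $g(|\cdot|)$ is semiconvex, and for every $\varepsilon>0$
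\[
\|[v]\|_{L^2(\Gamma)}^2\le\varepsilon\|\nabla v\|_{L^2}^2+C_\varepsilon\|v\|_{L^2}^2 .
\]
Hence $E_t$ is $\lambda$-convex in $L^2(\Omega)$, and Corollary \ref{c:convex} applies. For reversible cohesive models of this type, the evolutions of critical points in \cite{C08,ACFS17} are shown to satisfy an energy inequality. Theorems 1 and 2 provide barrier-free evolutions that satisfy the equality \eqref{eq:balance}.

\end{document}
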